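\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\var}{{\rm Var}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\title{Optimal unbiased estimators for every moment via convex hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $1<p<\infty$, the $p$-th moment of the coupled sum estimator is bounded above and below, with best possible constants, by an explicit series in the approximation errors. The best trade-off $H_p$ between this series and the expected cost is read off a lower convex hull. For $p=2$, these are results of Kahal\'e. The hull is then shown to give an exact optimum over all Monte Carlo algorithms, including adaptive and nonlinear ones: the least work-normalized worst-case tail moment of an unbiased algorithm is $H_p^p$. When $p\ne2$, coupled sums stay bounded away from this optimum, and a new estimator approaches it. For $1<p\le2$, the minimax $L^p$ error under a large budget is asymptotically $H_p$ times that of mean estimation from exact samples of unit cost and unit $p$-th moment. No rate is assumed for the errors or the costs.
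\end{abstract}

\section{Introduction}
Many simulation problems ask for the mean of a random variable $Y$ that is available only through approximations $Y_0,Y_1,\dots$ of increasing cost. The multilevel method of \citet{Giles} combines several of these approximations. \citet{McLeish} and \citet{RG} remove the remaining bias by truncating a telescoping series at a random level, and \citet{Vihola} develops stratified versions of their estimators. The performance of the resulting ``coupled sum'' estimator depends on the distribution of the truncation level.

This distribution is usually chosen to minimize the product of the variance and the expected cost. \citet{RG} solve the problem with finitely many levels by dynamic programming, and \citet{Cui} solve it in linear time. \citet{K19}, building on \citet{K20}, determines exactly when the coupled sum is square-integrable, and obtains the optimal distribution on infinitely many levels from a lower convex hull. More recently, \citet{ZPW} compute that distribution under a geometric decay assumption, and \citet{HZ} study the effect of estimated parameters on the single term estimator. \citet{BA} optimize the weights of randomized telescoping sums under specific correlation structures.

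These results concern the second moment, and estimators of a prescribed linear form. Both restrictions matter. When the approximations converge slowly, finite variance is incompatible with finite expected cost, and only moments of order $p<2$ are available. When they converge quickly, the variance-optimal estimator can still have an infinite third moment (see \S\ref{se:example}). Sufficient conditions for other moments are known in particular applications (e.g.\ \citealp{SW}). Lower bounds valid for general algorithms are given by \citet{CDMR} for infinite-dimensional quadrature, but they concern the order of the error and not its constant.

Let $1<p<\infty$. Let $t_i$ be the cost of reaching $Y_{i-1}$, and let $\gamma_i$ bound $E|Y-Y_{i-1}|^p$, where $Y_{-1}=0$. Denote by $(t_i,\gamma_i')$ the lower hull of the points $(t_i,\gamma_i)$, and set
\begin{equation}\label{eq:H}
H_p=\sum_{i=0}^\infty(\gamma'_i-\gamma'_{i+1})^{1/p}(t_{i+1}-t_i)^{1-1/p}.
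\end{equation}
The optimal work-normalized variance found by \citet[Theorem 3.1]{K19} is $H_2^2$. This paper removes both restrictions from that theorem, and keeps an exact constant.
\begin{enumerate}
\item It gives a necessary and sufficient condition for the coupled sum to have a finite $p$-th moment, through a two-sided inequality with best possible constants. The hull yields the distribution that optimizes the series in this inequality. At $p=2$ both constants equal $1$, and Theorems 2.1 and 3.1 of \citet{K19} are recovered.
\item It shows that $H_p^p$ is the exact infimum, over all unbiased algorithms, of the work-normalized worst-case tail moment of order $p$. For a coupled sum, the tail moment is just the worst-case $p$-th moment. Coupled sums reach the infimum only when $p=2$. A new ``screened'' estimator approaches it for every $p$, even when each level must be paid for separately.
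\item For $1<p\le2$, it shows that the minimax $L^p$ error under a budget $B$ is asymptotic to $\kappa_pH_pB^{-(1-1/p)}$, where $\kappa_p$ is the minimax constant of ordinary mean estimation. The analogous statement holds for unbiased algorithms. Thus the errors and the costs enter the asymptotic complexity only through \eqref{eq:H}.
\end{enumerate}
The moment inequality is stated in \S\ref{se:moments} and the optimal distribution in \S\ref{se:hull}. The main results, Theorems~\ref{th:main} and~\ref{th:budget}, are in \S\ref{se:all}. An example is worked out in \S\ref{se:example}, and open questions are listed in \S\ref{se:conc}. The appendix contains the proofs.

\section{Moments of the coupled sum estimator}\label{se:moments}
Throughout, $1<p<\infty$ and $p'=p/(p-1)$, and $\|\cdot\|_p$ is the $L^p$ norm. The real random variables $Y_n$, $n\ge0$, converge to $Y$ in probability, and $Y_{-1}=0$. Denote by $A$ the set of positive nonincreasing sequences $q=(q_i:i\ge0)$ with $q_0=1$ and limit $0$. Given $q\in A$, let $N$ be independent of $(Y,Y_0,Y_1,\dots)$, with $\Pr(N\ge i)=q_i$. The coupled sum estimator is
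\[
\bar Z=\sum_{i=0}^N\frac{Y_i-Y_{i-1}}{q_i}.
\]
Define nonnegative weights by $\omega_0=1$ and $\omega_i=q_i^{1-p}-q_{i-1}^{1-p}$ for $i\ge1$. For a sequence $\gamma$ in $[0,\infty]$, set
\[
V(q;\gamma)=\sum_{i=0}^\infty\omega_i\gamma_i,
\]
with the convention $0\cdot\infty=0$.

The constants below come from the Hardy operator $Pf(u)=u^{-1}\int_0^uf(s)\,ds$. It is known that the norm of $P-I$ on $L^p(0,\infty)$ is
\begin{equation}\label{eq:Kp}
K_p=\begin{cases}
1/(p-1),&1<p\le2,\\[2pt]
\Big(\min\limits_{0\le s\le1/2}\big(ps^{p-1}+(1-s)^p-s^p\big)\Big)^{-1/p},&p>2.
\end{cases}
\end{equation}
See \citet{BJ} for $p\le2$, \citet{Strz} for all $p$, and \citet{Sinn} for the form \eqref{eq:Kp}. Set
\[
a_p=\frac{K_p^{-p}}{p-1},\qquad b_p=\frac{K_{p'}^{p}}{p-1}.
\]
For instance, $a_2=b_2=1$, while $a_4=1/9$ and $b_4=27$.

\begin{theorem}\label{th:moments}
Let $q\in A$ and $x\in\mathbb R$. Set $\mu_0=E|Y-x|^p$, and $\mu_i=E|Y-Y_{i-1}|^p$ for $i\ge1$. Then
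\begin{equation}\label{eq:twoSided}
a_pV(q;\mu)\le E|\bar Z-x|^p\le b_pV(q;\mu),
\end{equation}
and neither constant can be improved. In particular, $\bar Z\in L^p$ if and only if $V(q;\mu)<\infty$. Moreover, whenever $\bar Z$ is integrable, so is $Y$, and $E(\bar Z)=E(Y)$.
\end{theorem}

The proof shows that $P-I$ maps the estimator, viewed as a function of the uniform variable that generates $N$, to the rescaled approximation error. From this viewpoint, the second moment identity of \citet{K19} reflects the fact that $P-I$ is an isometry of $L^2(0,\infty)$ \citep{BHS}. A similar integral representation defines the L$^*$ estimator of \citet{Cohen} in monotone sampling.

\section{Optimal distribution for the $p$-th moment}\label{se:hull}
From now on, $0=t_0<t_1<\cdots$ is an unbounded sequence, and $\gamma$ is a positive real sequence with limit $0$. Write $\Delta t_i=t_{i+1}-t_i$. If simulating $(Y_0,\dots,Y_n)$ costs $t_{n+1}$, then the expected cost of $\bar Z$ is
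\[
C(q)=E(t_{N+1})=\sum_{i=0}^\infty q_i\Delta t_i.
\]
Let $\gamma'$ be the largest sequence such that $\gamma'\le\gamma$ and the slopes $\theta_i=(\gamma'_{i+1}-\gamma'_i)/\Delta t_i$ are nondecreasing. These slopes are negative, and \eqref{eq:H} reads $H_p=\sum_{i\ge0}|\theta_i|^{1/p}\Delta t_i\in(0,\infty]$.

\begin{theorem}\label{th:hull}
Set $q_i^*=(\theta_i/\theta_0)^{1/p}$ for $i\ge0$. Then $q^*\in A$ and
\[
\min_{q\in A}C(q)^{p-1}V(q;\gamma)=C(q^*)^{p-1}V(q^*;\gamma)=H_p^p.
\]
\end{theorem}

Suppose that $\gamma$ is the sequence $\mu$ of Theorem~\ref{th:moments}, with $x=E(Y)$. The two theorems then show that some coupled sum has a finite expected cost and a finite $p$-th moment if and only if $H_p<\infty$. They also show that $q^*$ minimizes $C(q)^{p-1}E|\bar Z-E(Y)|^p$ within the factor $b_p/a_p$.

\section{Optimality among all algorithms}\label{se:all}
\subsection{Models, costs and algorithms}
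A \emph{model} is a law of $(Y,Y_0,Y_1,\dots)$. Let $\M$ be the set of models such that
\[
E|Y-Y_{i-1}|^p\le\gamma_i\quad\text{for all }i\ge0.
\]
For $i=0$, this says that $E|Y|^p\le\gamma_0$.

An \emph{algorithm} has access to a random seed and to independent copies $(Y_n^{(j)}:n\ge0)$, $j\ge1$, of the sequence. At each step, as a measurable function of the seed and of the values read so far, it either reads some $Y_n^{(j)}$ or stops and returns a number $Z$. It must stop almost surely under every model in $\M$. It may depend on $p$, $\gamma$ and the costs, but not on the model. The algorithm and its output are denoted by the same letter.

Reading a nonempty finite set $S$ of levels of one copy has a deterministic cost $c(S)$, where
\begin{equation}\label{eq:costs}
t_{\max S+1}\le c(S)\le\sum_{n\in S}t_{n+1}.
\end{equation}
By convention, $c(\emptyset)=0$ and $\max\emptyset=-1$. The costs are \emph{nested} if the first inequality in \eqref{eq:costs} is always an equality. This is the accounting of \S\ref{se:hull} and of \citet{K19}. At the other extreme, every level is paid for separately. If $S_j$ is the set of levels read in copy $j$, let
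\[
\cost(Z)=\sup_{\M}E\sum_{j\ge1}c(S_j).
\]
The algorithm is \emph{unbiased} if $Z$ is integrable and $E(Z)=E(Y)$ under every model in $\M$. Its cost is then positive.

\subsection{The optimal tail moment}
Define the \emph{tail moment} of an algorithm as
\[
T(Z)=\lim_{x\to\infty}\sup_{\M}E\big(|Z|^p\ind\{|Z|>x\}\big).
\]
This is the part of the worst-case $p$-th moment that is not due to a bounded component of $Z$. For $x>L>0$,
\[
(1-L/x)|Z|\ind\{|Z|>x\}\le(|Z|-L)_+\le|Z|\ind\{|Z|>L\},
\]
and so
\begin{equation}\label{eq:T}
T(Z)=\lim_{L\to\infty}\sup_{\M}E(|Z|-L)_+^p.
\end{equation}
As $|E(Y)|\le\gamma_0^{1/p}$, the tail moment is at most $\sup_\M E|Z-E(Y)|^p$. It is also at most $\sup_\M E|Z|^p$. A lower bound on $T$ therefore applies to both of these moments.

\begin{theorem}\label{th:main}
Let $1<p<\infty$, and let the costs satisfy \eqref{eq:costs}. Every unbiased algorithm of finite cost satisfies
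\begin{equation}\label{eq:lower}
\cost(Z)^{p-1}\,T(Z)\ge H_p^p.
\end{equation}
If $H_p<\infty$ then, for every $\epsilon>0$, there is an unbiased algorithm with
\begin{equation}\label{eq:upper}
\cost(Z)\le C(q^*)+\epsilon\quad\text{and}\quad T(Z)\le V(q^*;\gamma)+\epsilon.
\end{equation}
Hence the infimum of $\cost(Z)^{p-1}T(Z)$ over all unbiased algorithms of finite cost is exactly $H_p^p$.
\end{theorem}

Consider nested costs. By Theorems~\ref{th:moments} and~\ref{th:hull}, the coupled sum with distribution $q^*$ satisfies $\cost(\bar Z)^{p-1}\sup_\M E|\bar Z|^p\le b_pH_p^p$. So, for the full $p$-th moment, it is within the factor $b_p$ of every unbiased algorithm. When $p=2$, it minimizes the product of the worst-case cost and the worst-case variance among all unbiased algorithms. This remains true if $\gamma_0$ bounds $\var(Y)$ instead of $E(Y^2)$, as in \citet{K19}: that class contains $\M$, and \eqref{eq:twoSided} applies with $x=E(Y)$.

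The next result shows that $p=2$ is the only exponent for which coupled sums are optimal.

\begin{proposition}\label{pr:strict}
For every $q\in A$, the coupled sum satisfies $T(\bar Z)=\sup_\M E|\bar Z|^p$. If $p\ne2$ and $H_p<\infty$, then
\[
\inf_{q\in A}C(q)^{p-1}T(\bar Z)>H_p^p.
\]
\end{proposition}

\subsection{The screened estimator}\label{sub:screen}
Assume that $H_p<\infty$. The estimator that achieves \eqref{eq:upper} uses the distribution $q^*$ only to choose one level to inspect. It reads the other levels mainly when the inspected value is large.

Set $m_0=0$ and, for $k\ge0$,
\[
m_{k+1}=\min\{i>m_k:\gamma_i\le\gamma_{m_k}/2\},\qquad
\lambda_k=\big(\gamma_{m_k}/t_{m_{k+1}}\big)^{1/p}.
\]
The parameters are a threshold $M>0$, a probability $\delta\in(0,1)$, and an integer $k_0\ge1$ such that $\sum_{k\ge k_0}\lambda_k\le1$. The last condition holds for large $k_0$, since $\lambda_k$ decays at least geometrically. Write $m=m_{k_0}$.
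\begin{enumerate}
\item Draw $N$ with $\Pr(N\ge i)=q_i^*$, set $N'=\min(N,m-1)$, and read $Y_{N'}$. Flag the copy if $|Y_{N'}|>M$. Otherwise, flag it with probability $\delta$.
\item If the copy is not flagged, set $Z_1=0$. If it is flagged, read $Y_0,\dots,Y_{m-1}$ and set
\[
Z_1=\frac{Y_{m-1}}{\delta+(1-\delta)\pi},\qquad\text{where }
\pi=\sum_{n=0}^{m-1}\Pr(N'=n)\ind\{|Y_n|>M\}.
\]
\item Select at most one index $k\ge k_0$, the index $k$ having probability $\lambda_k$. If $k$ is selected, use a new copy to compute $Z_2=(Y_{m_{k+1}-1}-Y_{m_k-1})/\lambda_k$. If no index is selected, set $Z_2=0$. Return $Z=Z_1+Z_2$.
\end{enumerate}
Step 2 uses the inverse probability weights of \citet{HT}, in a way that resembles adaptive cluster sampling \citep{Thompson}. Step 3 is a single term estimator of \citet{RG} along a subsequence. Letting the simulated values affect which levels are computed was already suggested by \citet{McLeish}.

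\subsection{The minimal error under a budget}
For $B>0$, let
\[
e(B)=\inf_{\cost(Z)\le B}\ \sup_{\M}\|Z-E(Y)\|_p,
\]
where the infimum is over all algorithms, biased or not.

The benchmark is the estimation of $E(X)$ from exact independent copies of a random variable $X$, of which it is known only that $E|X|^p\le1$. For real $n>0$, let $\rho(n)$ be the infimum of the worst-case $L^p$ error over randomized sequential procedures whose expected sample size is at most $n$ under every such law. Define $e^u(B)$ and $\rho^u(n)$ in the same way, allowing only unbiased algorithms and procedures.

\begin{theorem}\label{th:budget}
Assume that $1<p<2$ and the costs satisfy \eqref{eq:costs}, or that $p=2$ and the costs are nested. The limits
\[
\kappa_p=\lim_{n\to\infty}n^{1/p'}\rho(n),\qquad\kappa_p^u=\lim_{n\to\infty}n^{1/p'}\rho^u(n)
\]
exist, and satisfy $0<\kappa_p\le\kappa_p^u$, $1\le\kappa_p^u\le2^{2/p-1}$ and $\kappa_2=1$. Whether or not $H_p$ is finite,
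\begin{equation}\label{eq:budget}
\lim_{B\to\infty}B^{1/p'}e(B)=\kappa_pH_p,\qquad
\lim_{B\to\infty}B^{1/p'}e^u(B)=\kappa_p^uH_p.
\end{equation}
\end{theorem}

Thus the problem with infinitely many levels is asymptotically as hard as estimating the mean of a variable that can be sampled exactly at unit cost, and whose $L^p$ norm is at most $H_p$. For $p<2$, the limits in \eqref{eq:budget} are the same whether the coarser levels come free with a finer one or must be paid for.

\section{An example}\label{se:example}
Let $t_i=2^i-1$ and $\gamma_i=2^{-p\alpha i}$, which corresponds to a discretization scheme of strong order $\alpha>0$. The slopes $-(1-2^{-p\alpha})2^{-(p\alpha+1)i}$ of $\gamma$ are increasing, so $\gamma'=\gamma$. Hence $H_p$ is finite if and only if $\alpha>1/p'$, in which case
\[
q_i^*=2^{-(\alpha+1/p)i},\qquad H_p=\frac{(1-2^{-p\alpha})^{1/p}}{1-2^{1/p'-\alpha}}.
\]

For $\alpha=1/2$, the order of the Euler scheme, $H_2$ is infinite and the variance criterion selects no distribution. However, $H_{3/2}\approx5.02$, and Theorem~\ref{th:budget} gives the minimax $L^{3/2}$ error as $(\kappa_{3/2}H_{3/2}+o(1))B^{-1/3}$.

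For $\alpha=1$, the order of the Milstein scheme, the variance-optimal distribution is $q_i=2^{-3i/2}$. Consider a model in which, for each $p$, $Y\in L^p$ and $\|Y-Y_n\|_p$ is of exact order $2^{-n}$. By Theorem~\ref{th:moments}, this coupled sum is in $L^p$ exactly when $p<3$. In particular, the classical Berry--Esseen bound does not apply to its averages. The distribution $q_i=2^{-5i/4}$, given by the hull for $p=4$, yields finite moments of all orders below $5$. For $\gamma_i=4^{-i}$, it raises the work-normalized variance from about $8.74$ to about $11.63$.

\section{Conclusion}\label{se:conc}
The lower hull of the errors against the costs determines the optimal tail moment of every order $p>1$ among all unbiased algorithms. For $p\le2$, it also determines the asymptotic minimax error, up to a constant that belongs to ordinary mean estimation. Two constants are left open. For $p\ne2$ and nested costs, the optimum of the full work-normalized $p$-th moment is located only between $H_p^p$ and $b_pH_p^p$. For $p<2$, no closed form is given for $\kappa_p$ or $\kappa_p^u$. Finally, the results of \S\ref{se:all} are worst-case and asymptotic. The bounded component of the screened estimator can be large, and the choice of its parameters for a moderate budget has not been studied.

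\appendix
\section{Proof of Theorem~\ref{th:moments}}
Subtracting $x$ from $Y$ and from every $Y_n$, $n\ge0$, subtracts $x$ from $\bar Z$, because $q_0=1$. So assume that $x=0$.

The adjoint of $P$ is $P^*f(u)=\int_u^\infty f(s)s^{-1}\,ds$. Both operators are bounded on $L^p(0,\infty)$, and Fubini's theorem gives $PP^*=P^*P=P+P^*$. Thus $P^*-I$ is the inverse of $P-I$. By duality, its norm on $L^p(0,\infty)$ is $K_{p'}$.

The intervals $I_{-1}=(1,\infty)$ and $I_n=(q_{n+1},q_n]$, $n\ge0$, some of which may be empty, partition $(0,\infty)$. Define two random functions by
\[
z(u)=\sum_{i=0}^\infty\frac{Y_i-Y_{i-1}}{q_i}\ind\{u\le q_i\},\qquad
f(u)=\frac{Y-Y_n}{u}\quad\text{for }u\in I_n.
\]
We may generate $N$ by the rule $U\in I_N$, where $U$ is uniform on $(0,1]$ and independent of the sequence. Then $\bar Z=z(U)$. Since $z$ vanishes on $(1,\infty)$ and $(p-1)\int_{I_n}u^{-p}\,du=\omega_{n+1}$ for $n\ge-1$,
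\begin{equation}\label{eq:norms}
E|\bar Z|^p=E\int_0^\infty|z|^p,\qquad V(q;\mu)=(p-1)E\int_0^\infty|f|^p.
\end{equation}
For $n\ge0$ and $u\in I_n$, summation by parts gives
\[
P^*f(u)-f(u)=Y+\sum_{i=0}^{n-1}(Y-Y_i)\Big(\frac1{q_{i+1}}-\frac1{q_i}\Big)-\frac{Y-Y_n}{q_n}=z(u).
\]
For $u>1$, both $P^*f(u)-f(u)$ and $z(u)$ vanish. If $V(q;\mu)<\infty$, then $f\in L^p(0,\infty)$ almost surely, and $\int|z|^p\le K_{p'}^p\int|f|^p$. This proves the upper bound in \eqref{eq:twoSided}.

Next, the definition of $z$ shows that
\begin{equation}\label{eq:inverse}
uz(u)+\int_u^\infty z(s)\,ds=Y_n\quad\text{for }u\in I_n,\ n\ge-1.
\end{equation}
Suppose that $\bar Z$ is integrable, so that $\int_0^1E|z(u)|\,du<\infty$. Then $\tilde Y=\int_0^1z$ is integrable, with mean $E(\bar Z)$. Since $1/u$ is not integrable at $0$, there is a sequence $u_k\to0$ with $u_kE|z(u_k)|\to0$. Let $u_k\in I_{n_k}$. Then $n_k\to\infty$ and, by \eqref{eq:inverse},
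\[
Y_{n_k}-\tilde Y=u_kz(u_k)-\int_0^{u_k}z\longrightarrow0\quad\text{in }L^1.
\]
Hence $\tilde Y=Y$ almost surely, which proves unbiasedness. Equation \eqref{eq:inverse} now reads $f=(P-I)z$. If $\bar Z\in L^p$, it follows that $\int|f|^p\le K_p^p\int|z|^p$ almost surely, and \eqref{eq:norms} gives the lower bound in \eqref{eq:twoSided}.

It remains to show that the constants are best possible. Let $g\ne0$ be a step function with finitely many steps that vanishes on $(1,\infty)$. Choose a strictly decreasing $q\in A$ that contains its jump points, and let $g_i$ be the value of $g$ in the interior of $I_i$. The deterministic sequence $Y_n=\sum_{i=0}^nq_i(g_i-g_{i-1})$ is eventually constant. For this sequence, $z=g$ almost everywhere, and so
\[
\frac{E|\bar Z|^p}{V(q;\mu)}=\frac{\|g\|_p^p}{(p-1)\|(P-I)g\|_p^p}.
\]
The right side is invariant under dilations of $g$, and the dilates of such step functions are dense in $L^p(0,\infty)$. Since $P-I$ and its inverse have norms $K_p$ and $K_{p'}$, the infimum of this ratio is $a_p$ and its supremum is $b_p$.\qed

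\section{Proof of Theorem~\ref{th:hull}}
The argument is that of \citet{K19}, with H\"older's inequality in place of the Cauchy--Schwarz inequality.

Since $0\le\gamma'\le\gamma$, the sequence $\gamma'$ tends to $0$. For each $i$, the affine function $s\mapsto\eta(t_{i+1}-s)$ lies below all the points $(t_n,\gamma_n)$ if $\eta>0$ is small, so $\gamma_i'>0$. For $i=0$ one may take $\eta=\gamma_0/t_1$, so $\gamma'_0=\gamma_0$. As $\gamma'$ is positive, convex and tends to $0$, its slopes are negative. They tend to $0$ because $t$ is unbounded. Thus $q^*\in A$. If $i\ge1$ and $\theta_{i-1}<\theta_i$, then $\gamma'_i=\gamma_i$, since otherwise $\gamma_i'$ could be raised slightly without losing convexity. It follows that $V(q^*;\gamma)=V(q^*;\gamma')$.

Let $q\in A$. Writing $\gamma_i'=\sum_{j\ge i}|\theta_j|\Delta t_j$ and exchanging two nonnegative sums gives
\begin{equation}\label{eq:Vhull}
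V(q;\gamma)\ge V(q;\gamma')=\sum_{j=0}^\infty|\theta_j|\Delta t_j\,q_j^{1-p}.
\end{equation}
By H\"older's inequality,
\begin{equation}\label{eq:holder}
H_p=\sum_{j=0}^\infty\big(|\theta_j|\Delta t_j\,q_j^{1-p}\big)^{1/p}(q_j\Delta t_j)^{1/p'}\le V(q;\gamma')^{1/p}C(q)^{1/p'}.
\end{equation}
Finally, $C(q^*)=|\theta_0|^{-1/p}H_p$ and $V(q^*;\gamma')=|\theta_0|^{1/p'}H_p$, so that $C(q^*)^{p-1}V(q^*;\gamma)=H_p^p$.\qed

\section{Proof of Theorem~\ref{th:main}}
\subsection{The lower bound}\label{sub:rare}
Laws with a rare large value are a standard tool for lower bounds in heavy-tailed mean estimation (e.g.\ \citealp{DLLO}). Here the slopes of the hull determine the size of the value that appears at each level.

Fix an integer $m\ge1$ and $0<w<1/t_m$. Let $J$ satisfy $\Pr(J=i)=w\Delta t_i$ for $0\le i<m$, with $J=\infty$ otherwise. Let $X$ be independent of $J$, with $E|X|^p\le1$. Set
\begin{equation}\label{eq:rare}
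Y=(|\theta_J|/w)^{1/p}X\ \text{ if }J<\infty,\qquad Y=0\ \text{ otherwise},\qquad Y_n=Y\ind\{J\le n\}.
\end{equation}
Then $E|Y-Y_{i-1}|^p\le\sum_{j\ge i}|\theta_j|\Delta t_j=\gamma_i'\le\gamma_i$, so this model is in $\M$. Moreover,
\begin{equation}\label{eq:rareMean}
E(Y)=w^{1/p'}h_mE(X),\qquad\text{where }h_m=\sum_{i=0}^{m-1}|\theta_i|^{1/p}\Delta t_i.
\end{equation}

Take $X=1$, and consider an unbiased algorithm with finite cost $B$. We may assume that $T(Z)<\infty$. Run the algorithm twice with the same seed. The first run uses the model in which all variables are zero; it returns $Z^0$ and reads the sets $S_j^0$. The second run uses copies of \eqref{eq:rare}, with indices $J_1,J_2,\dots$, and returns $Z^w$.

The two runs coincide outside the event $G$ that $J_j\le\max S_j^0$ for some $j$. The sets $S_j^0$ depend only on the seed, and $\Pr(J\le n)\le wt_{n+1}$. By \eqref{eq:costs},
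\[
\Pr(G)\le wE\sum_jt_{\max S_j^0+1}\le wB.
\]
For $L>0$, unbiasedness and H\"older's inequality give
\begin{align*}
w^{1/p'}h_m&=E\big((Z^w-Z^0)\ind_G\big)\\
&\le2LwB+\Big(\sup_\M\|(|Z|-L)_+\|_p+\|(|Z^0|-L)_+\|_p\Big)(wB)^{1/p'}.
\end{align*}
Divide by $w^{1/p'}$ and let $w\to0$, which removes the first term. Then let $L\to\infty$. Since $T(Z)<\infty$, the variable $Z^0$ is in $L^p$, so $\|(|Z^0|-L)_+\|_p\to0$. By \eqref{eq:T}, $h_m\le T(Z)^{1/p}B^{1/p'}$. Letting $m\to\infty$ proves \eqref{eq:lower}.

\subsection{The upper bound}
Assume that $H_p<\infty$. Write $q=q^*$, $C=C(q^*)$ and $V=V(q^*;\gamma)$; both $C$ and $V$ are finite. The notation is that of \S\ref{sub:screen}. The following proposition controls the high levels.

\begin{proposition}\label{pr:subseq}
The sequence $\sigma_k=\gamma_{m_k}^{1/p}t_{m_{k+1}}^{1/p'}$ is summable, and $\gamma_{m_k}q_{m_k-1}^{1-p}\to0$ as $k\to\infty$.
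\end{proposition}
\begin{proof}
If $m_k\le i<m_{k+1}$, then $\sum_{l\ge k}\gamma_{m_l}\le2\gamma_{m_k}\le4\gamma_i$. Since $q_n^{1-p}=\sum_{i\le n}\omega_i$,
\[
\sum_{k\ge0}\gamma_{m_k}q_{m_{k+1}-1}^{1-p}=\sum_{i\ge0}\omega_i\sum_{l:\,m_{l+1}>i}\gamma_{m_l}\le4V.
\]
This implies the second claim, because $q$ is nonincreasing. For the same reason,
\[
\sum_{k\ge0}q_{m_{k+1}-1}(t_{m_{k+1}}-t_{m_k})\le C.
\]
By H\"older's inequality, the sequence $\sigma_k'=\gamma_{m_k}^{1/p}(t_{m_{k+1}}-t_{m_k})^{1/p'}$ is summable. The subadditivity of $s\mapsto s^{1/p'}$ gives $\sigma_k\le\sum_{l\le k}2^{-(k-l)/p}\sigma_l'$, and the first claim follows.
\end{proof}

Consider first $Z_2$. Note that $\lambda_kt_{m_{k+1}}=\lambda_k^{1-p}\gamma_{m_k}=\sigma_k$, and that $\|Y_{m_{k+1}-1}-Y_{m_k-1}\|_p\le2\gamma_{m_k}^{1/p}$. So, under every model in $\M$, Step 3 has expected cost at most $2\sum_{k\ge k_0}\sigma_k$, and
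\begin{equation}\label{eq:Z2}
E|Z_2|^p\le2^p\sum_{k\ge k_0}\sigma_k.
\end{equation}
The series for $E(Z_2)$ converges absolutely and telescopes to $E(Y-Y_{m-1})$.

Consider now $Z_1$. Given the sequence $(Y_n)$, the copy is flagged with probability $\tilde\pi=\delta+(1-\delta)\pi$. Hence $E(Z_1)=E(Y_{m-1})$, and $Z$ is unbiased. An unflagged copy costs $t_{N'+1}\le t_{N+1}$, and a flagged one costs at most $mt_m$. Since $E|Y_n|^p\le2^p\max_i\gamma_i$, Markov's inequality yields
\begin{equation}\label{eq:costScreen}
\cost(Z)\le C+mt_m\Big(\delta+2^pM^{-p}\max_i\gamma_i\Big)+2\sum_{k\ge k_0}\sigma_k.
\end{equation}

Let $L=M/\delta$ and $D=\{|Y_{m-1}|>M\}$. Because $\tilde\pi\ge\delta$, a flagged copy satisfies
\[
(|Z_1|-L)_+\le(|Y_{m-1}|-M)_+/\tilde\pi.
\]
On $D$, we have $\tilde\pi\ge\pi\ge\Pr(N'=m-1)=q_{m-1}$. Therefore
\[
E(|Z_1|-L)_+^p\le E\big((|Y_{m-1}|-M)_+^p\,\pi^{1-p};D\big).
\]
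As $(|Y_{m-1}|-M)_+\le(|Y|-M)_++|Y-Y_{m-1}|$, Minkowski's inequality gives
\begin{equation}\label{eq:Z1}
\|(|Z_1|-L)_+\|_p\le\Big(E\big((|Y|-M)_+^p\,\pi^{1-p};D\big)\Big)^{1/p}+\big(\gamma_mq_{m-1}^{1-p}\big)^{1/p}.
\end{equation}

The key step is a bound on $\pi^{1-p}$. On $D$, the intervals $(q_{n+1},q_n]$ with $0\le n\le m-2$ and $|Y_n|\le M$ have total length $1-\pi$. Among subsets of $(0,1]$ of that length, the integral of the decreasing function $u^{-p}$ is smallest on $(\pi,1]$. So, on $D$,
\[
\pi^{1-p}=1+(p-1)\int_\pi^1u^{-p}\,du\le1+\sum_{n=0}^{m-2}\omega_{n+1}\ind\{|Y_n|\le M\}.
\]
If $|Y_n|\le M$, then $(|Y|-M)_+\le|Y-Y_n|$. Consequently,
\[
E\big((|Y|-M)_+^p\,\pi^{1-p};D\big)\le E|Y|^p+\sum_{n=0}^{m-2}\omega_{n+1}E|Y-Y_n|^p\le V.
\]
Since $(|Z|-L)_+\le(|Z_1|-L)_++|Z_2|$, it follows from \eqref{eq:T}, \eqref{eq:Z2} and \eqref{eq:Z1} that
\begin{equation}\label{eq:TScreen}
T(Z)^{1/p}\le V^{1/p}+\big(\gamma_mq_{m-1}^{1-p}\big)^{1/p}+2\Big(\sum_{k\ge k_0}\sigma_k\Big)^{1/p}.
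\end{equation}
This bound does not depend on $M$ or $\delta$. By Proposition~\ref{pr:subseq}, a large $k_0$ makes the last two terms of \eqref{eq:TScreen} and the last term of \eqref{eq:costScreen} as small as desired. With $k_0$ fixed, a small $\delta$ and a large $M$ do the same for the middle term of \eqref{eq:costScreen}. This proves \eqref{eq:upper}, and the value of the infimum follows from Theorem~\ref{th:hull}.\qed

\section{Proof of Proposition~\ref{pr:strict}}
Take a model in $\M$ and $0<w<1$. Multiply the whole sequence and its limit by $w^{-1/p}$ with probability $w$, and by $0$ otherwise, independently. The new model is in $\M$. Its value of $E(|\bar Z|^p\ind\{|\bar Z|>x\})$ equals $E(|\bar Z|^p\ind\{|\bar Z|>xw^{1/p}\})$ computed under the original model. Letting $w\to0$ gives $T(\bar Z)\ge E|\bar Z|^p$, which proves the first claim.

The second claim uses mixtures of deterministic sequences. Given countably many eventually constant sequences with nonnegative \emph{masses} $\nu_j$, select the $j$-th one with some probability $r_j>0$ and multiply it by $(\nu_j/r_j)^{1/p}$. In this model, $E|Y-Y_{i-1}|^p$ and $E|\bar Z|^p$ are the mass-weighted sums of their values for the individual sequences. Let $d_j=\gamma_j'-\gamma_{j+1}'>0$. Giving mass $d_j$ to the sequence $Y_n=\ind\{n\ge j\}$, for each $j\ge0$, yields a model in $\M$. Hence
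\begin{equation}\label{eq:TV}
T(\bar Z)\ge\sum_{j\ge0}d_jq_j^{1-p}.
\end{equation}

Suppose that the second claim fails. Then there are $q^{(k)}\in A$ along which $C(q)^{p-1}T(\bar Z)$ converges to a limit at most $H_p^p$. After passing to a subsequence, $q^{(k)}$ converges coordinatewise to some $q$ with $q_0=1$. By \eqref{eq:TV} and Fatou's lemma, $C(q)^{p-1}\sum_jd_jq_j^{1-p}\le H_p^p$. So $q$ is positive, and equality holds in the H\"older inequality \eqref{eq:holder}. This forces $q_j^p$ to be proportional to $|\theta_j|$, that is, $q=q^*$.

Let $i\ge1$ be the first index with $s=q_i^*<1$. For $y$ close to $0$, set $\nu=d_i/|1-y|^p$, and consider the mixture of
\begin{itemize}
\item the sequence $Y_n=1$, $n\ge0$, with mass $\gamma_0-\gamma_i'+d_i-\nu$, which is positive for small $|y|$;
\item the sequence equal to $y$ for $0\le n<i$ and to $1$ for $n\ge i$, with mass $\nu$;
\item the sequences $Y_n=\ind\{n\ge j\}$, with masses $d_j$, for $j>i$.
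\end{itemize}
Here $E|Y-Y_{j-1}|^p$ equals $\gamma_0$ for $j=0$, equals $\gamma_i'\le\gamma_j'$ for $1\le j\le i$, and equals $\gamma_j'$ for $j>i$. So the model is in $\M$.

Let $W(q,y)$ be its value of $E|\bar Z|^p$. This is a sum of nonnegative terms, each continuous in finitely many positive coordinates of $q$. Fatou's lemma along $q^{(k)}$ gives $C(q^*)^{p-1}W(q^*,y)\le H_p^p$, and so $W(q^*,y)\le V(q^*;\gamma')$. On the other hand, since $q_0^*=\dots=q_{i-1}^*=1$, \eqref{eq:Vhull} gives
\[
W(q^*,y)-V(q^*;\gamma')=\nu\Big((1-s)|y|^p+s\Big|y+\frac{1-y}{s}\Big|^p-1-(s^{1-p}-1)|1-y|^p\Big).
\]
The expression in parentheses vanishes at $y=0$, and its derivative there is $p(s^{2-p}-1)$. This is nonzero when $p\ne2$. The difference is therefore positive for some small $y$, a contradiction.\qed

\section{Proof of Theorem~\ref{th:budget}}
All the reductions below preserve unbiasedness. They are written for $e$, $\rho$ and $\kappa_p$, and apply unchanged to $e^u$, $\rho^u$ and $\kappa_p^u$. The benchmark problem is treated first.

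\begin{proposition}\label{pr:kappa}
For $1<p\le2$, the functions $n^{1/p'}\rho(n)$ and $n^{1/p'}\rho^u(n)$ are nondecreasing. Their limits satisfy $0<\kappa_p\le\kappa_p^u\le2^{2/p-1}$ and $\kappa_2=\kappa_2^u=1$.
\end{proposition}
\begin{proof}
Let $0<w<1$, and let $X'=w^{-1/p}\xi X$, where $\xi$ is an independent Bernoulli variable of mean $w$. Then $E|X'|^p\le1$ and $E(X')=w^{1/p'}E(X)$. A copy of $X'$ requires a copy of $X$ only when $\xi=1$. By Wald's identity, a procedure that uses on average at most $n$ copies of $X'$ uses on average at most $wn$ copies of $X$. Hence $\rho(wn)\le w^{-1/p'}\rho(n)$, which is the stated monotonicity.

For an integer $n$, the operator $g\mapsto\sum_{j=1}^n(g(X_j)-Eg(X))$ has norm at most $2n$ between $L^1$ spaces, and at most $\sqrt n$ between $L^2$ spaces. By the Riesz--Thorin theorem, its norm between $L^p$ spaces is at most $2^{2/p-1}n^{1/p}$. The sample mean thus gives $\rho(n)\le\rho^u(n)\le2^{2/p-1}n^{-1/p'}$.

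For a lower bound, let $X=\pm1$ with $\Pr(X=1)=\beta$, and give $\beta$ a Beta$(a,a)$ prior. Consider a procedure with sample size $K$, where $E(K)\le n$. Given its seed and observations, $\beta$ has a Beta law whose parameters sum to $2a+K$. Let $\hat\beta$ be the mean of this law, and let $\phi=4\hat\beta(1-\hat\beta)\in[0,1]$. The posterior variance of $2\beta-1$ is $\phi/(2a+K+1)$. By Jensen's inequality,
\[
E\sqrt\phi\ge E(\phi)\ge4E(\beta(1-\beta))=\frac{2a}{2a+1}.
\]
By the Cauchy--Schwarz inequality, the Bayes mean squared error is at least $(E\sqrt\phi)^2/(2a+n+1)$. Projecting the output on $[-1,1]$ does not increase the absolute error and makes it at most $2$. Therefore
\[
\rho(n)^p\ge2^{p-2}\Big(\frac{2a}{2a+1}\Big)^2\frac1{2a+n+1}.
\]
So $\rho(n)>0$, and $\kappa_p>0$ by monotonicity. For $p=2$, letting $n\to\infty$ and then $a\to\infty$ gives $\kappa_2\ge1$.
\end{proof}

\subsection{The lower bound}
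Fix $m$ and $w$ as in \S\ref{sub:rare}, and an algorithm of cost at most $B$. To estimate $E(X)$, run it on copies of the model \eqref{eq:rare}, and divide its output by $w^{1/p'}h_m$. The indices $J_j$ are generated internally. A copy $X_j$ of $X$ is drawn only when the algorithm first reads a level $n\ge J_j$ of copy $j$. The number of copies of $X$ drawn is thus
\[
K=\sum_{j\ge1}\sum_{i=0}^{m-1}\ind\{J_j=i,\ \max S_j\ge i\}.
\]
Fix $j$ and $i<m$. Let $F$ be the event that the algorithm reads some level $n\ge i$ of copy $j$ when that copy is replaced by the zero sequence. The event $F$ is independent of $J_j$. On $\{J_j\ge i\}$, the true run and the modified run agree until the first such reading, so $F$ coincides there with $\{\max S_j\ge i\}$. Hence
\[
\Pr(J_j=i,\ \max S_j\ge i)=w\Delta t_i\Pr(F),\qquad
\Pr(\max S_j\ge i)\ge(1-wt_m)\Pr(F).
\]
Summing over $i$ and $j$, and using \eqref{eq:costs},
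\[
E(K)\le\frac{w}{1-wt_m}E\sum_jt_{\max S_j+1}\le\frac{wB}{1-wt_m}.
\]
By \eqref{eq:rareMean}, it follows that $e(B)\ge w^{1/p'}h_m\,\rho\big(wB/(1-wt_m)\big)$. Thus
\[
\liminf_{B\to\infty}B^{1/p'}e(B)\ge(1-wt_m)^{1/p'}\kappa_ph_m.
\]
Letting $w\to0$ and then $m\to\infty$ shows that the lower limit is at least $\kappa_pH_p$.

\subsection{The upper bound}
We may assume that $H_p<\infty$. If $p=2$ and the costs are nested, average $\lfloor B/C(q^*)\rfloor$ independent coupled sums with distribution $q^*$. By Theorems~\ref{th:moments} and~\ref{th:hull}, this average is unbiased, and its worst-case error is at most $(H_2+o(1))B^{-1/2}$. As $\kappa_2=\kappa_2^u=1$, this proves \eqref{eq:budget} for $p=2$.

Let now $p<2$ and $0<\epsilon<1$. By Theorem~\ref{th:main} and \eqref{eq:T}, there are an unbiased algorithm $Z$ and positive numbers $b$, $v$ and $L$ such that
\[
\cost(Z)\le b,\qquad\sup_\M\|(|Z|-L)_+\|_p\le v,\qquad b^{1/p'}v\le H_p+\epsilon.
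\]
Let $Z'$ be the projection of $Z$ on $[-L,L]$, and set $X=(Z-Z')/v$. Under every model in $\M$, we have $E|X|^p\le1$ and $E(Y)=E(Z')+vE(X)$.

Set $n=(1-\epsilon)B/b$. By Proposition~\ref{pr:kappa}, there is a procedure that estimates $E(X)$ with expected sample size at most $n$ and $L^p$ error at most $(1+\epsilon)\kappa_pn^{-1/p'}$. Supply it with independent runs of $Z$. Estimate $E(Z')$ by the average of $Z'$ over $\lfloor\epsilon B/b\rfloor$ further runs. By Wald's identity, the total expected cost is at most $B$. Hence, for large $B$,
\[
e(B)\le(1+\epsilon)\kappa_pv\Big(\frac{b}{(1-\epsilon)B}\Big)^{1/p'}+\frac{L}{\sqrt{\lfloor\epsilon B/b\rfloor}}.
\]
Since $1/p'<1/2$, the last term is $o(B^{-1/p'})$. Letting $B\to\infty$ and then $\epsilon\to0$ shows that the upper limit of $B^{1/p'}e(B)$ is at most $\kappa_pH_p$. This proves \eqref{eq:budget}.

Finally, \eqref{eq:lower} implies that $B^{1/p'}e^u(B)\ge H_p$ for every $B$. Applying \eqref{eq:budget} to any $t$ and $\gamma$ with $H_p<\infty$ gives $\kappa_p^u\ge1$.\qed

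\end{document}
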